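# Estimating Pauli observables of low-rank states: a square-root speedup and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gong and Ye showed that estimating all Pauli expectation values of an $n$-qubit state to error $\varepsilon$, using two-copy measurements and $k\le n$ qubits of quantum memory, takes $\widetilde\Theta(\min\{2^n/\varepsilon^2,\,2^{n-k}/\varepsilon^4\})$ copies. Their hard states have full rank. We ask how far their bounds can be improved when the state has rank at most $r$, and prove the following.

- A single-copy protocol estimates all $4^n$ values, signs included, from $\widetilde O(r2^{n/2}/\varepsilon^2+r^2/\varepsilon^4)$ copies.
- If $\varepsilon\le1/6$ and $r\le c\,\varepsilon^{18}2^{n/2}/n^5$ for a small constant $c$, the promise gives nothing more. For every set of Pauli strings and every $k$, the sample complexity of adaptive two-copy protocols is, within a factor $O(n)$, the smaller of $r2^{n/2}/\varepsilon^2$ and the complexity without the promise.
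- In particular, for pure states, large $n$ and $2^{-n/40}\le\varepsilon\le1/6$, the two-copy tradeoff for all Pauli strings is $\widetilde\Theta(\min\{2^{n/2}/\varepsilon^2,\,2^{n-k}/\varepsilon^4\})$. At constant $\varepsilon$ it has the same phase transition at $k=n/2$ as purity testing.

The lower bound holds beyond the number of copies at which a learner can detect that the state is pure. We prove it by showing that the transcript of any adaptive two-copy protocol is close to a matrix-valued Pólya urn.

## 1 Introduction

Pauli expectation values are the usual output of a quantum simulation. The states being measured, such as ground states and variational trial states, are often meant to be pure or of low rank. We study the estimation problem under this promise.

**Problem 1 (Low-rank Pauli shadow tomography).** A set $A$ of nonidentity $n$-qubit Pauli strings and an integer $r$ are given. From copies of an unknown state $\rho$ of rank at most $r$, output estimates of $\operatorname{tr}(P\rho)$, $P\in A$, that are all accurate to $\pm\varepsilon$ with probability at least $2/3$.

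Chen, Gong and Ye [CGY24] characterized the case $r=2^n$ for every $A$, building on [HKP21, CCHL21]. Their lower bounds use the states $(I+3\varepsilon P)/2^n$, so they say nothing about small $r$. This raises three questions.

**(1) Dependence on the dimension.** For all Pauli strings on a pure state, the best single-copy bound we know of is $O(n(2^n/\varepsilon+1/\varepsilon^2))$ [GPS24]. Arguments that replace a random pure state by its average [ACQ22, CCHL21] stop at $2^{n/2}$ copies.

> *Does a pure state require $2^n$ single-copy measurements?*

It does not. The exponent is $n/2$ (Corollary 2).

**(2) The value of memory.** In [CGY24], memory affects two tasks differently. At constant $\varepsilon$, each qubit halves the cost of Pauli shadow tomography, whereas the first $n/2$ qubits do not help with purity testing.

> *Which tradeoff governs the Pauli observables of a pure state?*

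For two-copy protocols at constant $\varepsilon$, it is that of purity testing. A rank bound $r$ moves the transition to $k=n/2-\log_2r$.

**(3) Precision and subsets.** Once a learner has more than $2^{n/2}$ copies of a pure state, its outcomes are visibly correlated, and it can adapt to the correlations.

> *Can this improve the dependence on $\varepsilon$, or help with particular sets $A$?*

Theorem 1 rules out both for two-copy protocols, up to a factor $O(n)$. For pure states it holds down to exponentially small $\varepsilon$.

## 2 Our results

Write $d=2^n$. Let $N_r(A,k,\varepsilon)$ be the number of copies needed to solve Problem 1 by an adaptive two-copy protocol with $k$ qubits of memory (Definition 1). The case $k=0$ is that of single-copy measurements. The notation $\widetilde O,\widetilde\Theta$ hides factors polynomial in $n$ and $\log(1/\varepsilon)$.

### 2.1 A master theorem for low-rank states

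For a distribution $\pi$ on $A$, set
$$\delta_1(\pi)=\max_{\psi}\mathbb E_{P\sim\pi}\langle\psi|P|\psi\rangle^2,\qquad \delta_2(\pi)=\max_{v}\mathbb E_{P\sim\pi}\langle v|P\otimes P|v\rangle^2 .$$
Here $\psi$ and $v$ are unit vectors, and $v$ has Schmidt rank at most $2^k$. Define
$$\Delta=\min_\pi\left[\varepsilon^2\delta_1(\pi)+\varepsilon^4\delta_2(\pi)\right].\tag{1}$$
Up to constants, $\Delta$ is the minimax quantity of [CGY24] for this class of protocols. Without a rank promise, the sample complexity lies between $\Omega(1/\Delta)$ and $O(n/\Delta)$ (Lemma 1).

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $A$ be nonempty, $0\le k\le n$, $0<\varepsilon\le1/6$, and
$$1\le r\le c\,\varepsilon^{18}2^{n/2}/n^5.\tag{2}$$
Then
$$c\min\left\{\frac1\Delta,\frac{r2^{n/2}}{\varepsilon^2}\right\}\le N_r(A,k,\varepsilon)\le Cn\min\left\{\frac1\Delta,\frac{r2^{n/2}}{\varepsilon^2}\right\}.$$

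In this range the promise caps the cost at a level that depends on neither $A$ nor $k$. Below the cap, the two-copy lower bounds of [CGY24] already hold for states of rank $r$.

### 2.2 Applying the theorem

**Corollary 2.** Let $A$ contain all nonidentity Pauli strings, and let $0<\varepsilon\le1/6$ and $0\le k\le n$.

(a) Under (2), $N_r(A,k,\varepsilon)$ equals $\min\{r2^{n/2}/\varepsilon^2,\,2^{n-k}/\varepsilon^4\}$ within a factor $O(n)$. For $r=1$ and large $n$, this covers every $\varepsilon\ge2^{-n/40}$.

(b) If $\varepsilon\ge1/\mathrm{poly}(n)$, then $N_r(A,k,\varepsilon)=\widetilde\Theta(\min\{r2^{n/2},2^{n-k}\})$ for every $1\le r\le2^n$.

In part (a), memory saves at most a factor $O(n)$ until $k=n/2-\log_2r+2\log_2(1/\varepsilon)$. Beyond that point, each qubit halves the bound.

| Observables | Memory | Arbitrary states [CGY24] | Rank at most $r$, under (2) |
|---|---|---|---|
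| All strings | none | $2^n/\varepsilon^2$ | $r2^{n/2}/\varepsilon^2$ |
| $\{X,Y,Z\}^{\otimes n}$ | none | $(3/2)^n/\varepsilon^2$ | $\min\{(3/2)^n,r2^{n/2}\}/\varepsilon^2$ |
| All strings | $k$ qubits | $\min\{2^n/\varepsilon^2,2^{n-k}/\varepsilon^4\}$ | $\min\{r2^{n/2}/\varepsilon^2,2^{n-k}/\varepsilon^4\}$ |
| Any $A$ | $k$ qubits | $1/\Delta$ | $\min\{1/\Delta,r2^{n/2}/\varepsilon^2\}$ |

*Table 1. Sample complexity of two-copy protocols, up to factors polynomial in $n$.*

### 2.3 The protocol

The upper bound does not need (2).

**Theorem 3.** For all $1\le r\le2^n$ and $0<\varepsilon<1$, a single-copy protocol solves Problem 1 for all Pauli strings using
$$O\!\left(\frac{nr2^{n/2}}{\varepsilon^2}+\frac{n(n+\log(1/\varepsilon))^3r^2}{\varepsilon^4}\right)\text{ copies.}$$

Its first stage estimates the *Pauli overlaps* $\omega(P)=\operatorname{tr}(\rho P\rho P)$, and works for states of any rank.

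**Theorem 4.** For any state $\rho$ and $0<\alpha<1$, nonadaptive single-copy Clifford measurements on
$$O\!\left(\frac{n2^{n/2}}{\alpha}+\frac{n(n+\log(1/\alpha))^3}{\alpha^2}\right)\text{ copies}$$
suffice to estimate all $4^n$ overlaps to $\pm\alpha$ with probability at least $9/10$.

For small $\alpha$, estimating the purity $\omega(I)$ alone takes $\Omega(2^{n/2}/\alpha+1/\alpha^2)$ single-copy measurements [LLT+26]. So all the overlaps together cost nearly the same as one.

### 2.4 Very high precision

Theorem 1 needs some restriction on $\varepsilon$.

**Proposition 5.** For pure states and $0<\varepsilon<1$, $O(2^n+n2^{n/2}/\varepsilon+n/\varepsilon^2)$ single-copy measurements solve Problem 1 for all Pauli strings.

If $\varepsilon=2^{-\beta n}$ with fixed $\beta>1/4$, this is exponentially smaller than the formula of Corollary 2(a).

## 3 Overview of techniques

**One data set for all overlaps.** A Pauli string permutes the vectors of any stabilizer basis. Samples of $\rho$ in such a basis can therefore be relabelled as samples of $P\rho P$, for every $P$ at once. Counting collisions between the two lists estimates $\omega(P)$, and collisions appear after about $\sqrt d$ samples.

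The difficulty is the variance over the choice of basis, which can be constant. Using $\alpha^{-2}$ bases with $\sqrt d$ shots each would cost $\sqrt d/\alpha^2$. However, this variance comes from large Pauli coefficients, which can be measured with few shots. We use many bases for the large coefficients and few bases for the small ones. The analysis rests on Lemma 5, which bounds variances as if the data for different Pauli strings were independent.

**From overlaps to expectation values.** A state of rank $r$ satisfies $\operatorname{tr}(P\rho)^2\le r\,\omega(P)$, so strings with small overlap can be discarded. A Gaussian vector with covariance $\rho$ shows that the remaining strings form an easy set for the single-copy protocol of [CGY24].

**An urn for adaptive measurements.** Measuring a Haar-random state in a fixed basis gives a Pólya urn, in which each outcome makes itself more likely. We prove an approximate version for arbitrary adaptive measurements. Each outcome adds a positive matrix to a running sum $B_t$, and $B_t$ biases the next outcome.

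The exact bias is given by a posterior matrix $D_t$, whose entries involve ratios of permanents. We avoid computing it. Instead we show that $\operatorname{tr}(B_tD_t)$ is large, and that this correlation accounts for almost all of the transcript's information about a noisy copy of the hidden state. This forces $D_t$ to be close to $B_t$.

**The origin of $\varepsilon^{-2}$.** Draw a pure state from a Gaussian ensemble with covariance $\Sigma=I+3\varepsilon P$. An outcome $|u\rangle$ then reinforces the direction $\Sigma|u\rangle$. Terms linear in $P$ are controlled by $\delta_1(\pi)$. The remaining term $9\varepsilon^2P|u\rangle\langle u|P$ contributes squared Hellinger distance $O(\varepsilon^4N^2/d)$ over $N$ copies. This is small until $N\approx\sqrt d/\varepsilon^2$.

### Future directions

**Intermediate precision.** We have not optimized the exponent $18$ in (2). For pure states, the range of $\varepsilon$ between about $2^{-n/4}$ and $2^{-n/36}$ remains open.

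**Longer-lived memory.** Our lower bound assumes that the memory is reset after two copies. We do not know whether it holds for larger batches or for persistent memory.

**Running time.** The second stage of Theorem 3 solves a minimax problem. We make no claim about its computational cost.

## 4 Related work

**Pauli shadow tomography.** The closest work is [CGY24], whose model and upper bounds we use. Later work studies running time [KGKB25, Li26], the computation of the single-copy minimax quantity [XYW+26], and high precision [CGZ26]. To our knowledge, none of it determines the complexity under a rank promise.

**Shadows of low-rank states.** Grier, Pashayan and Schaeffer [GPS24] improved classical shadows [HKP20] for pure states. For Pauli strings, their bound has dimension dependence $2^{n/2}$ when exponentially many copies are measured jointly, and $2^n$ with single-copy measurements. Collective measurements on rank-$r$ states are treated in [Sve26].

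**Purity and overlaps.** Collision estimators for overlaps were analyzed in [ALL22]. Differences of samples in a stabilizer basis are used in [GIKL23, HH25], and the variance caused by reusing a Clifford basis is studied in [HW23]. Our estimator combines these ideas with multilevel Monte Carlo [Gil08].

Li, Liu, Tian, Qin and Lui [LLT+26] prove tight bounds for purity estimation in our memory model. Their lower bound also passes $2^{n/2}$ copies, by a Fisher information argument for full-rank states. Purity testing with persistent memory is studied in [AS26].

**Tools.** Our hard ensembles are variants of the Scrooge ensemble [JRW94]. Lemma 2 is a weak form of the Hellinger chain rule [Jay09]. Lemma 4(b) is Bombieri's inequality [BBEM90], which is equivalent to the permutation inequality in [CGY24, Section 10.2]. Lemma 4(c) is a Gaussian form of Chiribella's identity [Chi10]. The Fourier expansion in Lemma 5 is the one behind the tensorization of maximal correlation [Wit75].

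## 5 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms of a matrix. The swap operator is $S$. Implicit constants are absolute and do not depend on $c$.

### 5.1 Pauli strings

Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$, and define signs by $PQ=\chi(P,Q)QP$. The matrix $\chi$ is a Hadamard matrix of order $d^2$, so $\|\chi\|=d$. For a state $\tau$ and a matrix $X$,
$$\sum_{Q\in\mathcal P_n}\operatorname{tr}(Q\tau)^2=d\operatorname{tr}\tau^2\le d,\qquad\sum_{Q\in\mathcal P_n}QXQ=d\operatorname{tr}(X)I.\tag{3}$$

A *family* is a maximal commuting subset of $\mathcal P_n$ with the identity removed. It has $d-1$ elements and can be measured by a Clifford circuit. The Clifford group acts transitively on ordered pairs of distinct commuting nonidentity strings. Hence a uniformly random family $L$ satisfies, for distinct $Q,Q'\ne I$,
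$$\Pr[Q\in L]=\frac1{d+1},\qquad\Pr[Q,Q'\in L]=\frac{1+\chi(Q,Q')}{(d+1)(d+2)}.\tag{4}$$

### 5.2 Protocols with bounded memory

**Definition 1** ([CGY24]). A *two-copy protocol with $k$ qubits of memory* receives two copies of $\rho$ in each round. It applies to the first an instrument with Kraus operators $\mathbb C^d\to\mathbb C^{2^k}$, and then measures the output together with the second copy. Only classical information passes between rounds. Every operation may depend on all earlier outcomes.

As in [CGY24], measurements have finitely many outcomes. After refinement, each round is a POVM whose elements are multiples of $|v\rangle\langle v|$, with $v$ of Schmidt rank at most $2^k$. Any random seed is drawn at the start and included in the transcript.

We use the following results. The success probability in the upper bounds can be raised to $9/10$ by taking medians.

**Fact 1** ([CGY24, Theorems 1, 3 and 6, and Section 8]).

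(a) Let $\delta_A=\min_\pi\delta_1(\pi)$. Then $N_d(A,0,\varepsilon)=O(n/(\varepsilon^2\delta_A))$.

(b) Let $\delta=\min_\pi\max_M\mathbb E_{P\sim\pi}\chi^2_M(P)$. Here $M$ ranges over the POVMs of one round, and $\chi_M^2(P)$ is the chi-squared divergence of its outcome on $((I+3\varepsilon P)/d)^{\otimes2}$ from its outcome on $(I/d)^{\otimes 2}$. Then $\Omega(1/\delta)\le N_d(A,k,\varepsilon)\le O(n/\delta+n/\varepsilon^4)$.

(c) The uniform distribution on nonidentity strings has $\delta_1\le2^{-n}$ and $\delta_2\le2^{k-n}$. Moreover, $N_d(A,k,\varepsilon)=O(n2^{n-k}/\varepsilon^4)$ for every $A$.

**Lemma 1.** For $\varepsilon\le1/6$, we have $\Omega(1/\Delta)\le N_d(A,k,\varepsilon)\le O(n/\Delta)$.

*Proof.* An outcome $v$ has likelihood ratio
$$1+3\varepsilon\langle P\otimes I+I\otimes P\rangle_v+9\varepsilon^2\langle P\otimes P\rangle_v,$$
so $\delta=O(\Delta)$.

Conversely, let $v=\sum_{i\le2^k}\sqrt{\lambda_i}\,x_i\otimes y_i$ be a Schmidt decomposition. Apply the Kraus operators $d^{-1/2}\sum_i\sqrt{\lambda_i}|i\rangle\langle x_i|Q$ to the first copy. Then measure with the vectors $d^{-1/2}\sum_i|i\rangle\otimes Q'y_i$. Here $Q,Q'$ range over $\mathcal P_n$, and both steps are normalized by (3). The resulting POVM is $\{d^{-2}(Q\otimes Q')|v\rangle\langle v|(Q\otimes Q')\}$, and its divergence is
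$$9\varepsilon^2\left(\langle P\otimes I\rangle_v^2+\langle I\otimes P\rangle_v^2\right)+81\varepsilon^4\langle P\otimes P\rangle_v^2.$$
Hence $\delta=\Theta(\Delta)$.

Fact 1(b) now gives the lower bound, and also the upper bound when $\Delta\le2\varepsilon^4$. Otherwise $\varepsilon^2\delta_A\ge\Delta-\varepsilon^4\ge\Delta/2$, and Fact 1(a) applies. ∎

### 5.3 Distances between transcripts

For nonnegative vectors $p,q$, not necessarily normalized, put
$$h(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad \mathrm{KL}(p\|q)=\sum_i\left(p_i\ln\frac{p_i}{q_i}-p_i+q_i\right).$$
The function $h$ is jointly convex and $\sqrt h$ is a metric. Also, $h(p,q)$ is at most each of $\sum_i|p_i-q_i|$ and $\sum_i(p_i-q_i)^2/q_i$.

Normalizing two vectors of mass at least one does not increase $h$, since projection onto the Euclidean unit ball is a contraction. If $p$ has mass one, normalizing $q$ does not increase $\mathrm{KL}(p\|q)$.

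**Lemma 2.** Let two sequential processes have laws $\mathsf P,\mathsf Q$ and history-dependent transition probabilities $p_t,q_t$. If $\sum_t\mathbb E_{\mathsf P}h(p_t,q_t)\le\eta^3$ with $0<\eta\le1$, then $\mathrm{TV}(\mathsf P,\mathsf Q)\le2\eta$.

*Proof.* Let $\mathsf P'$ use $p_t$ as long as $\sum_{i\le t}h(p_i,q_i)\le\eta^2$, and $q_t$ afterwards. Markov's inequality gives $\mathrm{TV}(\mathsf P,\mathsf P')\le\eta$.

The affinity $\sum_i\sqrt{p_iq_i}$ of two probability vectors is $1-h/2$. Along every path, the values of $h$ between the steps of $\mathsf P'$ and $\mathsf Q$ sum to at most $\eta^2$. By backward induction, the affinity of $\mathsf P'$ and $\mathsf Q$ is at least $1-\eta^2/2$. Thus $\mathrm{TV}(\mathsf P',\mathsf Q)\le\eta$. ∎

**Lemma 3.** If $q>0$ and $p\le\Lambda q$ with $\Lambda\ge e$, then for every nonnegative $s$,
$$\sqrt{\mathrm{KL}(p\|q)}\le\sqrt{\mathrm{KL}(s\|q)}+O\big(\sqrt{h(p,s)\ln\Lambda}\big).$$

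*Proof.* We have $\mathrm{KL}(p\|q)=\sum_iq_i\,\zeta(\sqrt{p_i/q_i})^2$, where $\zeta(x)=(x^2\ln x^2-x^2+1)^{1/2}$. This function increases on $[1,\infty)$. For $0<x\le\sqrt\Lambda$ with $x\ne1$, it satisfies $|\zeta'(x)|=2x|\ln x|/\zeta(x)=O(\sqrt{\ln\Lambda})$. So $\zeta(x)\le\zeta(x')+O(\sqrt{\ln\Lambda})|x-x'|$ whenever $x\le\sqrt\Lambda$ and $x'\ge0$. Apply the triangle inequality in $\ell^2(q)$. ∎

### 5.4 Gaussian polynomials

Let $\mathsf G$ be the standard complex Gaussian law on $\mathbb C^m$, with expectation $\mathbb E_0$. We use three standard facts.

- A real polynomial $p$ of degree at most $N$ satisfies $\|p\|_{L^4}\le3^{N/2}\|p\|_{L^2}$ [Jan97].
- The map $f\mapsto\mathbb E_{z\sim\mathsf G}f(\sqrt\gamma\,\cdot+\sqrt{1-\gamma}\,z)$ multiplies the $j$-th Wiener chaos by $\gamma^{j/2}$ [Jan97].
- Any law $\mathsf P$ has a coupling with $\mathsf G$ in which $\mathbb E\|g-g_0\|^2\le\mathrm{KL}(\mathsf P\|\mathsf G)$ [Tal96].

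An *$N$-particle function* is a finite sum $\sum_j|p_j(g)|^2$, where the $p_j$ are homogeneous holomorphic polynomials of degree $N$. Particle numbers add under multiplication. An $N$-particle function $f$ with $\mathbb E_0f=1$ is an *$N$-particle density*. We write $\mathbb E_f$ for expectation under the law $f\mathsf G$.

**Lemma 4.** Let $f$ be an $N$-particle density.

(a) $\mathbb E_0f^2\le9^N$, and hence $\mathrm{KL}(f\mathsf G\|\mathsf G)\le3N$.

(b) $\mathbb E_ff'\ge\mathbb E_0f'$ for every $N'$-particle function $f'$.

(c) There are positive semidefinite $\Gamma_1,\Gamma_2$, of traces $N$ and $N(N-1)$, such that
$$\mathbb E_f[gg^\dagger]=I+\Gamma_1,\qquad\mathbb E_f[(gg^\dagger)^{\otimes2}]=(I+S)(I+\Gamma_1\otimes I+I\otimes\Gamma_1)+\Gamma_2.$$

*Proof.* For (a), apply the first fact to the real and imaginary parts of each $p_j$. This gives $\|f\|_{L^2}\le3^N$. By Jensen's inequality, $\mathbb E_f\ln f\le\ln\mathbb E_0f^2$.

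Part (b) follows by summing Bombieri's inequality $\mathbb E_0|pp'|^2\ge\mathbb E_0|p|^2\,\mathbb E_0|p'|^2$ for homogeneous holomorphic polynomials [BBEM90].

For (c), multiplication by $g_i$ is adjoint to $\partial_i$ on holomorphic polynomials in $L^2(\mathsf G)$, and $[\partial_i,g_j]=\delta_{ij}$. Move the derivatives to the right in $\langle p,\partial_jg_ip\rangle$ and $\langle p,\partial_j\partial_lg_ig_kp\rangle$. For $f=|p|^2$ this gives the two formulas, with $\Gamma_1$ and $\Gamma_2$ the Gram matrices of $(\partial_ip)$ and $(\partial_i\partial_kp)$. Euler's identity gives their traces. A general $f$ is a convex combination of such terms. ∎

## 6 Low-rank Pauli shadow tomography without quantum memory

### 6.1 A variance bound for random families

Let $\tau=(\rho+I/d)/2$, which can be prepared from one copy of $\rho$. Put $\lambda_Q=\operatorname{tr}(Q\tau)$, so that $|\lambda_Q|\le1/2$ for $Q\ne I$.

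Choose a uniformly random family $L$ and measure it on $M$ copies of $\tau$. Each $Q\in L$ yields a string $x_Q\in\{\pm1\}^M$ of independent outcomes with mean $\lambda_Q$. The law of $x_Q$ does not depend on which family containing $Q$ was chosen. The same holds for the joint law of a pair $(x_Q,x_{Q'})$.

**Lemma 5.** For any functions $f_Q:\{\pm1\}^M\to\mathbb R$ that do not depend on $L$,
$$\operatorname{Var}\Big(\sum_{Q\in L}f_Q(x_Q)\Big)\le\frac{10}d\sum_{Q\ne I}\mathbb Ef_Q(x_Q)^2.$$

*Proof.* Put $s_Q^2=1-\lambda_Q^2\ge3/4$. Expand in the orthonormal basis of the biased cube:
$$f_Q(x)=\sum_{U\subseteq[M]}\hat f_Q(U)\prod_{i\in U}\frac{x_i-\lambda_Q}{s_Q}.$$
For commuting $Q,Q'$, let $\varrho_{QQ'}=(\operatorname{tr}(\tau QQ')-\lambda_Q\lambda_{Q'})/(s_Qs_{Q'})$ be the correlation of their outcomes. Conditioning on $L$ shows that the variance equals
$$\operatorname{Var}_L\Big(\sum_{Q\in L}\hat f_Q(\varnothing)\Big)+\sum_{U\ne\varnothing}\mathbb E_L\sum_{Q,Q'\in L}\varrho_{QQ'}^{|U|}\hat f_Q(U)\hat f_{Q'}(U).$$
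We bound the terms according to $|U|$.

*Degree zero.* For a real vector $(b_Q)_{Q\ne I}$, (4) gives
$$\mathbb E_L\Big(\sum_{Q\in L}b_Q\Big)^2\le\frac{\|b\|^2}{d+1}+\frac{(\sum_Qb_Q)^2+b^\top\chi b}{(d+1)(d+2)}.$$
The squared mean is $(\sum_Qb_Q)^2/(d+1)^2$, and $\|\chi\|=d$. So the variance is at most $2\|b\|^2/d$.

*Degree one.* Fix $i$. Put $b_Q=\hat f_Q(\{i\})/s_Q$ and $V=\sum_{Q\neq I}b_QQ$. Since $(1+\chi(Q,Q'))QQ'=QQ'+Q'Q$, the term $U=\{i\}$ is at most
$$\mathbb E_L\operatorname{tr}\Big(\tau\Big(\sum_{Q\in L}b_QQ\Big)^2\Big)\le\frac{\|b\|^2}{d+1}+\frac{2\operatorname{tr}(\tau V^2)}{(d+1)(d+2)}\le\frac4d\sum_Q\hat f_Q(\{i\})^2.$$
The last step uses $\operatorname{tr}(\tau V^2)\le\operatorname{tr}V^2=d\|b\|^2$.

*Higher degrees.* Put $c_Q^2=\sum_{|U|\ge2}\hat f_Q(U)^2$. These terms sum to at most $\mathbb E_L\sum_{Q,Q'\in L}\varrho_{QQ'}^2c_Qc_{Q'}$. For fixed $Q$, (3) bounds the sum over commuting $Q'$ by
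$$\sum_{Q'}\varrho_{QQ'}^2\le\tfrac{32}9(d+d/4)<4.5d.$$
Distinct strings lie in $L$ together with probability at most $2/d^2$. Using $2c_Qc_{Q'}\le c_Q^2+c_{Q'}^2$, the total is at most $(1/d+9/d)\sum_Qc_Q^2$.

Parseval's identity completes the proof. ∎

### 6.2 Estimating all overlaps

*Proof of Theorem 4.* Expanding $\rho$ in Pauli strings gives
$$\omega(P)=\frac1d+\frac4d\sum_{Q\ne I}\chi(P,Q)\lambda_Q^2.$$
For a large constant $C_0$, let $2^J$ be the least power of two above $C_0(n+\log(1/\alpha))^2/\alpha^2$. Let $M$ be the least even integer above $2^J+C_0\sqrt d/\alpha$.

We define estimators of $\lambda^2$ from independent signs of mean $\lambda$. For $0\le j\le J$, let $\bar x_j$ be the average of the first $2^j$ signs, and set
$$\beta_j^2=2^{1-j}\ln(2^{j+1}d),\qquad e_j=\bar x_j^2\,\mathbf 1[|\bar x_j|\ge2\beta_j].$$
Note that $e_0=0$. Let $e_{J+1}$ be the product of the averages of the two halves of $M$ signs. It has mean $\lambda^2$ and variance at most $4\lambda^2/M+4/M^2$.

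By Hoeffding's inequality, $|\bar x_j-\lambda|\le\beta_j$ except with probability $2^{-j}/d$. On this event $|e_j-\lambda^2|\le3\beta_j|\lambda|$. Indeed, $|\lambda|\ge\beta_j$ if the threshold is met, and $|\lambda|\le3\beta_j$ if it is not. The error is always at most one.

Define $v_j=d^{-1}\sum_{Q\ne I}\mathbb E(e_j(x_Q)-\lambda_Q^2)^2$. By (3),
$$v_j\le9\beta_j^2+2^{-j}=O((n+J)2^{-j})\quad(j\le J),\qquad v_{J+1}\le\frac4M+\frac{4d}{M^2}.$$

For $1\le j\le J+1$, consider the statistic
$$\sum_{Q\in L}\chi(P,Q)\,(e_j-e_{j-1})(x_Q).$$
By Lemma 5, its variance is at most $20(v_j+v_{j-1})$. For $j\le J$, average it over $2^{J-j}$ independent families with $2^j$ shots each. For $j=J+1$, use one family with $M$ shots. Different levels use independent data.

Let $Z(P)$ be the sum over the levels. The means telescope, so
$$\mathbb EZ(P)=\frac1{d+1}\sum_{Q\ne I}\chi(P,Q)\lambda_Q^2,\qquad\operatorname{Var}Z(P)=O\!\left(\frac{J(n+J)}{2^J}+\frac d{M^2}\right)\le\frac{\alpha^2}{400}$$
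once $C_0$ is large enough. Thus $1/d+4(d+1)Z(P)/d$ is within $\alpha$ of $\omega(P)$ with probability at least $9/10$.

The measurements do not depend on $P$, and they use $J2^J+M$ copies. Take medians over $O(n)$ repetitions and apply a union bound over $P$. ∎

### 6.3 From overlaps to signed expectation values

*Proof of Theorem 3.* Apply Theorem 4 with $\alpha=\varepsilon^2/(4r)$, and suppose it succeeds. Let $A'$ be the set of nonidentity strings whose estimated overlap is at least $2\alpha$.

The Hermitian matrix $\rho^{1/2}P\rho^{1/2}$ has rank at most $r$, trace $\operatorname{tr}(P\rho)$, and squared Frobenius norm $\omega(P)$. So every nonidentity $P\notin A'$ satisfies $\operatorname{tr}(P\rho)^2\le r\omega(P)<\varepsilon^2$. We output zero for these strings.

Every $P\in A'$ has $\omega(P)\ge\alpha$. Let $\phi$ be a complex Gaussian vector with covariance $\rho$. Then
$$\mathbb E\langle\phi|P|\phi\rangle^2=\operatorname{tr}(P\rho)^2+\omega(P)\ge\alpha,\qquad\mathbb E\|\phi\|^4=1+\operatorname{tr}\rho^2\le2.$$
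Averaging over any distribution $\pi$ on $A'$ gives $\alpha\le2\delta_1(\pi)$. Hence $\delta_{A'}\ge\alpha/2$ whenever $A'$ is nonempty.

The learner knows $A'$. It aborts if $\delta_{A'}<\alpha/2$, and otherwise runs the protocol of Fact 1(a) on $A'$. This takes $O(nr/\varepsilon^4)$ further copies. The total failure probability is at most $1/5$. ∎

## 7 The lower bound

Assume (2), and fix a protocol with $T$ rounds that uses $N=2T\le N_*:=r\sqrt d/\varepsilon^2$ copies. Put
$$m=dr,\qquad\mu=N_*/m,\qquad\nu=r\mu=N_*/d,\qquad\gamma=(n\nu)^{1/4}.$$
Then
$$1/m\le\mu^2,\qquad N_*^2/(dr^2)=\varepsilon^{-4},\qquad n\gamma\le c^{1/4}\varepsilon^4.\tag{5}$$
In particular $\mu\le\nu\le n\nu\le\gamma$, and all of these are small when $c$ is small.

### 7.1 The hard ensembles

Let $\Sigma$ satisfy $\operatorname{tr}\Sigma=d$ and $I/2\preceq\Sigma\preceq3I/2$. Write $\widetilde X=\Sigma^{1/2}X\Sigma^{1/2}$. View $g\in\mathbb C^m$ as a $d\times r$ matrix $G$, and set
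$$Y=GG^\dagger,\qquad W=\widetilde Y/m,\qquad w=\operatorname{tr}W,\qquad\rho=W/w.$$
The state $\rho$ has rank at most $r$. In the *ensemble for $\Sigma$*, the vector $g$ has density proportional to $w^N$ with respect to $\mathsf G$. Let $\mathsf P_\Sigma$ be the resulting law of the transcript.

Consider any $N'$-particle density $f$ with $N'\le N$, and put $\Pi=I+S/r$. Tracing out the factors $\mathbb C^r$ in Lemma 4(c) gives $\mathbb E_fY=rI+D$, where $D\succeq0$ and $\operatorname{tr}D=N'$. It also gives
$$\mathbb E_fW^{\otimes2}=\frac\Pi{d^2}\left(\Sigma\otimes\Sigma+\frac{\widetilde D\otimes\Sigma+\Sigma\otimes\widetilde D}r\right)+R,\qquad R\succeq0,\quad\operatorname{tr}R=O(\mu^2).\tag{6}$$

For Hermitian $V$ on $\mathbb C^m$, the same lemma gives
$$\mathbb E_f(g^\dagger Vg-\operatorname{tr}V)^2=\operatorname{tr}V^2+2\operatorname{tr}(V^2\Gamma_1)+\operatorname{tr}(V^{\otimes2}\Gamma_2).$$
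Taking $V=\widetilde X\otimes I/m$ for Hermitian $X$ with $\|X\|\le1$, we get
$$\mathbb E_f\big(\operatorname{tr}(XW)-\operatorname{tr}(X\Sigma)/d\big)^2=O(\mu^2).\tag{7}$$
In particular, $\mathbb E_f(w-1)^2=O(\mu^2)$.

For a two-copy POVM element $F$, let $\ell_F(g)=\operatorname{tr}(FW^{\otimes2})$. This is a 2-particle function, and outcome $F$ has probability $\ell_F/w^2$. Define a number $q(F)$ and a $d\times d$ matrix $a_F$ by
$$q(F)=\frac{\operatorname{tr}(F\Pi\Sigma^{\otimes2})}{d^2},\qquad q(F)\operatorname{tr}(a_FX)=\frac{\operatorname{tr}\big(F\Pi(\widetilde X\otimes\Sigma+\Sigma\otimes\widetilde X)\big)}{d^2}.$$

We have $\rho^{\otimes2}\preceq2\Pi$. For $r\ge2$ this follows from $\Pi\succeq I/2$. For $r=1$ it holds because $\rho^{\otimes2}$ is supported on the symmetric subspace. Therefore
$$\ell_F/w^2\le8d^2q(F),\tag{8}$$
and we discard the outcomes with $q(F)=0$.

The operator $\Pi$ commutes with swap-invariant operators and satisfies $0\preceq\Pi\preceq2I$. It follows that $a_F\succeq0$ and $\operatorname{tr}a_F=2$. It also follows that, for any POVM and Hermitian $X$,
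$$1\le\sum_Fq(F)\le1+O(1/m),\qquad\sum_Fq(F)a_F\preceq\frac{6I}d,\qquad\sum_Fq(F)\operatorname{tr}(a_FX)^2\le\frac{12\|X\|_F^2}d.\tag{9}$$
The last bound comes from the second and from $\operatorname{tr}(a_FX)^2\le2\operatorname{tr}(a_FX^2)$. In this notation, (6) reads
$$\mathbb E_f\ell_F=q(F)\big(1+\operatorname{tr}(a_FD)/r\big)+\operatorname{tr}(FR).\tag{10}$$

**Lemma 6.** We have $\ell_F/q(F)=1+\operatorname{tr}(a_F(Y-rI))/r+\xi_F$, where $\xi_F$ lies in the fourth Wiener chaos and $\mathbb E_0\xi_F^2=O(1/r)$.

*Proof.* The polynomial $\ell_F$ has degree four and is invariant under $G\mapsto GU$ for unitary $U$. So its odd chaos components vanish, and its second component has the form $\operatorname{tr}(X_0(Y-rI))$.

For nonzero $X\succeq0$, the 1-particle density $\operatorname{tr}(XY)/(r\operatorname{tr}X)$ has $D=X/\operatorname{tr}X$ and $R=0$. By (10), $\operatorname{Cov}_0(\ell_F,\operatorname{tr}XY)=q(F)\operatorname{tr}(a_FX)$. Since
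$$\operatorname{Cov}_0(\operatorname{tr}XY,\operatorname{tr}X'Y)=r\operatorname{tr}(XX'),\tag{11}$$
we get $X_0=q(F)a_F/r$.

It remains to show that $\operatorname{Var}_0\ell_F=O(q(F)^2/r)$. For $r=1$, this is Lemma 4(a). For $r\ge2$, write
$$\ell_F=\sum_{i,j\le r}\langle g_i\otimes g_j|F'|g_i\otimes g_j\rangle,$$
where the $g_i$ are the columns of $G$ and $F'\succeq0$. By Lemma 4(a), each summand has $L^2$ norm $O(\operatorname{tr}F')$. Only $O(r^3)$ pairs of summands share an index, and the other pairs are independent. Finally, $q(F)\ge r(r-1)\operatorname{tr}F'$. ∎

### 7.2 The transcript is close to an urn

Given outcomes $H_t=(F_1,\dots,F_t)$, let $B_t=\sum_{i\le t}a_{F_i}$. The *urn process* runs the protocol without a quantum state. It draws the next outcome with probability proportional to
$$u(F)=q(F)\big(1+\operatorname{tr}(a_FB_t)/r\big).$$
Let $\mathsf U_\Sigma$ be the law of its transcript. The next theorem does not use the memory bound.

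**Theorem 6.** Assume (2) with $c$ sufficiently small. For every $\Sigma$ as above and every adaptive two-copy protocol using at most $N_*$ copies, $\mathrm{TV}(\mathsf P_\Sigma,\mathsf U_\Sigma)\le0.1$.

We first make a reduction, then state the key lemma and deduce the theorem from it.

**Stopping.** Modify the protocol so that, once $\|B_t\|>n+6$, it uses the trivial POVM $\{I\}$ in all remaining rounds. By (9), $a_I\preceq6I/d$. So the stopped protocol always has $\|B_t\|\le n+9$.

In its urn process, (9) gives $\mathbb E[a_{F_{t+1}}\mid H_t]\preceq O(n/d)I$. Also, $e^a\preceq I+4a$ for $0\preceq a\preceq2I$. The Golden–Thompson inequality $\operatorname{tr}e^{B+a}\le\operatorname{tr}(e^Be^a)$ then yields
$$\mathbb E\operatorname{tr}e^{B_T}\le d\,e^{O(n\nu)}\le2d.$$
The urn therefore stops with probability at most $2de^{-n-6}<0.01$.

Transcripts that never stop keep their probabilities in both processes. It thus suffices to prove the bound $0.09$ for the stopped protocol. We work with that protocol until the end of Section 7.3, and expectations refer to the true experiment.

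**The posterior.** Given $H_t$, the density of $g$ is proportional to $w^{N-2t}\prod_{i\le t}\ell_{F_i}$. This is an $N$-particle function. Define
$$D_t=\mathbb E[Y\mid H_t]-rI\succeq0.$$
Let $p(F)=\mathbb E[\ell_F/w^2\mid H_t]$ be the law of the next outcome, and let $\bar p(F)=q(F)(1+\operatorname{tr}(a_FD_t)/r)$.

For fixed $g$, the vector $\ell=(\ell_F)_F$ has mass $w^2$, so $h(\ell/w^2,\ell)=(w-1)^2$. Joint convexity, (7) and (10) give the first bound below. The second then follows from Cauchy–Schwarz and (9):
$$h(p,\bar p)=O(\mu^2),\qquad\sum_F|p(F)-q(F)|=O(\mu).\tag{12}$$

To compare $D_t$ with $B_t$, we damp its large eigenvalues. Put
$$D_t'=D_t(I+\gamma D_t/r)^{-1},\qquad D_t''=D_t-D_t'=\frac\gamma rD_tD_t'\succeq0.$$
Let $\kappa_i=\sum_Fq(F)\operatorname{tr}a_F^2$, where the sum is over the POVM of round $i$. Let $K_t=\sum_{i\le t}\mathbb E\kappa_i=O(N)$.

**Lemma 7.** For every $t\le T$:

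(a) $\mathbb E\|B_t\|_F^2\le K_t+O(\gamma N)$.

(b) $\mathbb E\operatorname{tr}(B_tD_t)\ge K_t-O(\gamma N)$.

(c) $\mathbb E\operatorname{tr}(D_tD_t')\le K_t+O(\gamma N)$.

*Proof of Theorem 6, assuming Lemma 7.* Part (c) gives $\mathbb E\operatorname{tr}D_t''=O(\gamma N/r)$. Since $\|D_t'\|_F^2\le\operatorname{tr}(D_tD_t')$ and $\|B_t\|=O(n)$,
$$\mathbb E\|D_t'-B_t\|_F^2\le\mathbb E\left[\operatorname{tr}(D_tD_t')-2\operatorname{tr}(B_tD_t)+\|B_t\|_F^2+2\operatorname{tr}(B_tD_t'')\right]=O(n\gamma N).$$
Here the three terms $K_t$ cancel.

Pass from $\bar p$ to $u$ by replacing $D_t$ first with $D_t'$, and then with $B_t$. Bound $h$ by the $\ell^1$ distance in the first step and by the chi-squared expression in the second. By (9),
$$\mathbb Eh(\bar p,u)=O\!\left(\frac{\mathbb E\operatorname{tr}D_t''}{dr}+\frac{\mathbb E\|D_t'-B_t\|_F^2}{dr^2}\right)=O\!\left(\frac{n\gamma N}{dr^2}\right).$$
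Combine this with (12), sum over the rounds, and use (5):
$$\sum_t\mathbb Eh(p,u)=O\!\left(N_*\mu^2+\frac{n\gamma N_*^2}{dr^2}\right)=O\!\left(\frac{\nu+n\gamma}{\varepsilon^4}\right)=O(c^{1/4}).$$
Normalizing $u$ does not increase this sum. Lemma 2 gives the required bound for small $c$. ∎

### 7.3 Proof of Lemma 7

**Part (a).** The conditional mean of $\|B_i\|_F^2-\|B_{i-1}\|_F^2$ is
$$\sum_Fp(F)\left[\operatorname{tr}a_F^2+2\operatorname{tr}(a_FB_{i-1})\right].$$
The bracket is $O(n)$. By (12), replacing $p$ with $q$ costs $O(n\mu)$. By (9), the resulting sum is at most $\kappa_i+12N/d$. Both errors are $O(\gamma)$, and summing over $i$ proves the claim.

**Part (b).** The tower property gives
$$\mathbb E\operatorname{tr}(B_tD_t)=\sum_{i\le t}\big(\mathbb E\operatorname{tr}(a_{F_i}Y)-2r\big).$$
Given $H_{i-1}$, the posterior density is proportional to $w^2f$ for an $(N-2)$-particle density $f$. Therefore
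$$\mathbb E[\operatorname{tr}(a_{F_i}Y)\mid H_{i-1}]=\frac{\sum_F\mathbb E_f[\ell_F\operatorname{tr}(a_FY)]}{\mathbb E_fw^2}.$$

The denominator is $1+O(\mu)$ by (7). Each product $\ell_F\operatorname{tr}(a_FY)$ is a 3-particle function. By Lemma 4(b), Lemma 6 and (11), the numerator is at least
$$\sum_F\mathbb E_0[\ell_F\operatorname{tr}(a_FY)]=\sum_Fq(F)(2r+\operatorname{tr}a_F^2)\ge2r+\kappa_i.$$
So round $i$ contributes at least $\mathbb E\kappa_i-O(r\mu)$, and $r\mu=\nu\le\gamma$.

**Part (c).** Let $g'\sim\mathsf G$ be independent of the experiment, and put
$$y=\sqrt\gamma\,g+\sqrt{1-\gamma}\,g',\qquad z=\sqrt{1-\gamma}\,g-\sqrt\gamma\,g'.$$
This is a rotation, and $g=\sqrt\gamma\,y+\sqrt{1-\gamma}\,z$. We bound the quantity
$$\mathcal J=\mathbb E\,\mathrm{KL}(\operatorname{law}(y\mid H_t)\|\mathsf G)=\mathrm{KL}(\operatorname{law}(y)\|\mathsf G)+\sum_{i\le t}I(y;F_i\mid H_{i-1})\tag{13}$$
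from both sides.

*Step 1: a lower bound on $\mathcal J$.* View $y$ as a $d\times r$ matrix, and put $X=\gamma D_t/r$. Then $\mathbb E[yy^\dagger\mid H_t]=r(I+X)$. Apply the variational inequality $\mathrm{KL}\ge\mathbb E\varphi-\ln\mathbb E_0e^\varphi$ to $\varphi(y)=\operatorname{tr}(X(I+X)^{-1}yy^\dagger)$. This shows that the conditional divergence is at least $r\operatorname{tr}(X-\ln(I+X))$. Since $x-\ln(1+x)\ge x^2/(2+2x)$ for $x\ge0$,
$$\mathcal J\ge\frac{\gamma^2}{2r}\,\mathbb E\operatorname{tr}(D_tD_t').\tag{14}$$

*Step 2: the prior.* Jensen's inequality gives $\mathbb E_0w^N\ge1$. By data processing and (7),
$$\mathrm{KL}(\operatorname{law}(y)\|\mathsf G)\le\mathrm{KL}(\operatorname{law}(g)\|\mathsf G)\le N\ln\mathbb Ew=O(N\mu)=O(\gamma^4N/r).\tag{15}$$

*Step 3: one round with Gaussian input.* Fix $H_{i-1}$, which fixes the POVM of round $i$. For $y_0\sim\mathsf G$, let
$$s_{y_0}(F)=\mathbb E_{z_0\sim\mathsf G}\,\ell_F(\sqrt\gamma\,y_0+\sqrt{1-\gamma}\,z_0).$$
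This has mean $q(F)$. By Lemma 6 and (11), the variance of $s_{y_0}(F)/q(F)$ is $(\gamma^2\operatorname{tr}a_F^2+O(\gamma^4))/r$.

Homogeneous holomorphic polynomials of different degrees are orthogonal. Keeping only the part quadratic in $z_0$ in each square that makes up $\ell_F$ shows that $s_{y_0}\ge(1-\gamma)^2q$. For $x\ge(1-\gamma)^2$, Taylor's theorem gives $x\ln x-x+1\le(x-1)^2/(2(1-\gamma)^2)$. Hence
$$\mathbb E\,\mathrm{KL}(s_{y_0}\|q)\le\frac{\gamma^2}{2r}(\kappa_i+O(\gamma)).\tag{16}$$

*Step 4: transfer to the posterior.* Keep $H_{i-1}$ fixed. Let $p_y(F)=\mathbb E[\ell_F/w^2\mid y,H_{i-1}]$ be the law of $F_i$ given $y$.

By Lemma 4(a), the posterior of $(y,z)$ has divergence at most $3N$ from $\mathsf G\otimes\mathsf G$. Use Talagrand's inequality to couple $y$ with a Gaussian $y_0$. Given $(y,y_0)$, use it again to couple $\operatorname{law}(z\mid y,H_{i-1})$ with a Gaussian $z_0$. Put $g_0=\sqrt\gamma\,y_0+\sqrt{1-\gamma}\,z_0$. The chain rule for divergence gives
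$$\mathbb E\|g-g_0\|^2\le\mathbb E\|y-y_0\|^2+\mathbb E\|z-z_0\|^2\le3N.$$

Let $\phi=(\Sigma^{1/2}\otimes I)g/\sqrt m$, so that $\|\phi\|^2=w$. Define $\phi_0$ and $w_0$ from $g_0$ in the same way. We have $\sqrt{\ell_F(g)}=\|(F^{1/2}\otimes I)\phi^{\otimes2}\|$ and $\sum_FF=I$. Therefore
$$\sqrt{h\big(\ell(g)/w^2,\ell(g_0)\big)}\le\|\phi^{\otimes2}/w-\phi_0^{\otimes2}\|\le2|w-1|+2\|\phi-\phi_0\|+3|w_0-1|.$$
By (7), the right side has mean square $O(\mu^2+N/m)=O(\mu)$. Joint convexity of $h$, applied conditionally on $(y,y_0)$, gives $\mathbb Eh(p_y,s_{y_0})=O(\mu)$.

By (8), Lemma 3 applies with $\Lambda=8d^2$. Together with (16) and Minkowski's inequality, it yields
$$\mathbb E\,\mathrm{KL}(p_y\|q)\le\frac{\gamma^2}{2r}(\kappa_i+O(\gamma))+O\big(\gamma\sqrt{n\mu/r}+n\mu\big)=\frac{\gamma^2}{2r}(\kappa_i+O(\gamma)).$$
The last step uses $n\mu=\gamma^4/r$.

The left side bounds the mutual information between $y$ and $F_i$ at this history. Substituting into (13) and using (15), we obtain $\mathcal J\le\frac{\gamma^2}{2r}(K_t+O(\gamma N))$. Comparison with (14) proves (c). ∎

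### 7.4 Comparing two urns

We return to the original protocol and now use its memory bound. Put $\theta=3\varepsilon\le1/2$, and let $\pi$ attain the minimum in (1).

**Lemma 8.** There is an absolute constant $c'>0$ such that, if $N\le c'\min\{1/\Delta,N_*\}$, then some $P\in A$ satisfies $\mathrm{TV}(\mathsf U_I,\mathsf U_{I+\theta P})\le0.1$.

*Proof.* In this proof $q,a_F,B_t,u$ refer to $\Sigma=I$. A superscript $\Sigma$ marks the same objects for $\Sigma=I+\theta P$.

Let $\sigma_F$ be the state $\Pi^{1/2}F\Pi^{1/2}/(d^2q(F))$, averaged with its image under the swap. Define $a_F[X]=2\operatorname{tr}_2(\sigma_F(I\otimes X))$. Then $a_F[I]=a_F$, and $\pm a_F[X]\preceq a_F$ for Hermitian $X$ with $\|X\|\le1$. The definitions give
$$q^\Sigma(F)=q(F)\operatorname{tr}(\sigma_F\Sigma^{\otimes2}),\qquad q^\Sigma(F)a_F^\Sigma=q(F)\,\Sigma^{1/2}a_F[\Sigma]\Sigma^{1/2}.$$
At a fixed history, it follows that
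$$\frac{u^\Sigma(F)}{q(F)}=\operatorname{tr}(\sigma_F\Sigma^{\otimes2})+\frac1r\sum_{i\le t}b_i(\theta),\qquad b_i(\theta)=\frac{\operatorname{tr}(a_F[\Sigma]\,\Sigma\,a_{F_i}[\Sigma]\,\Sigma)}{\operatorname{tr}(\sigma_{F_i}\Sigma^{\otimes2})}.\tag{17}$$

We expand this around $\theta=0$. The spectral decomposition and Minkowski's inequality show that every Hermitian $Z$ satisfies
$$\mathbb E_{P\sim\pi}\operatorname{tr}(PZ)^2\le\delta_1(\pi)\|Z\|_1^2.\tag{18}$$

*The first term of (17).* It equals $1+\theta\operatorname{tr}(a_FP)+\theta^2\langle v|P\otimes P|v\rangle$ for a unit vector $v$. Since $\Pi^{1/2}$ is a linear combination of $I$ and $S$, this vector has Schmidt rank at most $2^{k+1}$.

If $k\ge1$, split the Schmidt decomposition of $v$ into four pieces of rank at most $2^{k-1}$. Polarization writes $|v\rangle\langle v|$ as a combination of $O(1)$ pure states of Schmidt rank at most $2^k$, with coefficients $O(1)$. If $k=0$, split $v$ into two product vectors. Then use $|\langle x|P|x'\rangle\langle y|P|y'\rangle|\le|\langle x|P|x'\rangle|$ for unit vectors, and polarize in $x,x'$.

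In either case $\mathbb E_P\langle v|P\otimes P|v\rangle^2=O(\delta_1(\pi)+\delta_2(\pi))$. So the change in the first term has mean square $O(\Delta)$.

*The linear part of the sum.* Abbreviate $a=a_F$ and $a_i=a_{F_i}$. Then
$$\sum_ib_i'(0)=\operatorname{tr}(a[P]B_t)+\sum_i\operatorname{tr}(a\,a_i[P])+\operatorname{tr}(P(aB_t+B_ta))-\sum_i\operatorname{tr}(aa_i)\operatorname{tr}(a_iP).$$
This is linear in $P$, so it equals $\operatorname{tr}(PZ_F)$ for a Hermitian $Z_F$ that does not depend on $P$.

Replace $P$ by any Hermitian contraction. The four terms are then at most $\operatorname{tr}(aB_t)$, $\operatorname{tr}(aB_t)$, $2\sqrt{2\operatorname{tr}(aB_t^2)}$ and $2\operatorname{tr}(aB_t)$ in absolute value. Hence $\|Z_F\|_1^2=O(\operatorname{tr}(a_FB_t^2))$. By (9) and (18),
$$\mathbb E_P\sum_Fq(F)\operatorname{tr}(PZ_F)^2=O\big(\delta_1(\pi)\|B_t\|_F^2/d\big).$$

*The remainder.* The numerator of $b_i$ is a polynomial of degree at most four in $\theta$. Its coefficients are sums of terms $\operatorname{tr}(xVx'V')$ with $x\in\{a,a[P]\}$, $x'\in\{a_i,a_i[P]\}$ and $V,V'\in\{I,P\}$. We can write $x=a^{1/2}Ea^{1/2}$ and $x'=a_i^{1/2}E'a_i^{1/2}$ with contractions $E,E'$. Thus
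$$|\operatorname{tr}(xVx'V')|\le\|a^{1/2}Va_i^{1/2}\|_F\,\|a^{1/2}V'a_i^{1/2}\|_F\le\operatorname{tr}(aa_i)+\operatorname{tr}(aPa_iP).$$

The denominator of $b_i$ is a quadratic with bounded coefficients, and it is at least $1/4$ on $[0,1/2]$. Taylor's theorem gives
$$\sum_i|b_i(\theta)-b_i(0)-\theta b_i'(0)|=O(\theta^2)\operatorname{tr}\big(a_F(B_t+PB_tP)\big).$$
By (9), the $q$-weighted sum of the squares of these remainders is $O(\theta^4\|B_t\|_F^2/d)$.

*Summing over rounds.* Since $u\ge q$, we have $h(u^\Sigma,u)\le\sum_F(u^\Sigma(F)-u(F))^2/q(F)$. The three estimates give
$$\mathbb E_Ph(u^\Sigma,u)=O\!\left(\Delta+(\Delta+\varepsilon^4)\frac{\|B_t\|_F^2}{dr^2}\right).$$

Under $\mathsf U_I$, (9) bounds the conditional mean increment of $\|B_t\|_F^2$ by $4+12N/d+24\|B_t\|_F^2/(dr)$. As $N\le d$, it follows that $\mathbb E\|B_t\|_F^2=O(N)$. The law $\mathsf U_I$ does not depend on $P$, so
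$$\mathbb E_P\sum_t\mathbb E_{\mathsf U_I}h(u^\Sigma,u)=O\big(N\Delta+N^2/N_*^2\big)=O(c').$$
Some $P$ achieves at most this average. Normalize the weights and apply Lemma 2. ∎

### 7.5 Completing the proofs

*Proof of Theorem 1.* Take $c\le\min\{c',1\}$ small enough for Theorem 6. Suppose that a protocol solves Problem 1 with $N\le c\min\{1/\Delta,N_*\}$ copies. Choose $P$ by Lemma 8, and apply Theorem 6 to both $I$ and $I+3\varepsilon P$. This gives
$$\mathrm{TV}(\mathsf P_I,\mathsf P_{I+3\varepsilon P})\le0.3.$$

We have $|\operatorname{tr}(P\rho)-\operatorname{tr}(PW)|\le|w-1|$ and $\mu\le c\varepsilon^{16}$. By (7) and Chebyshev's inequality, in each ensemble
$$|\operatorname{tr}(P\rho)-\operatorname{tr}(P\Sigma)/d|<\varepsilon/2$$
with probability at least $0.99$. The two values of $\operatorname{tr}(P\Sigma)/d$ are $0$ and $3\varepsilon$.

So the estimate for $P$ exceeds $3\varepsilon/2$ with probability at most $1/3+0.01$ in the first ensemble, and at least $2/3-0.01$ in the second. These differ by more than $0.3$, a contradiction. This proves the lower bound.

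For the upper bound, use the cheaper of the protocols from Lemma 1 and Theorem 3. Under (2), $\log(1/\varepsilon)=O(n)$ and $n^3r/\varepsilon^2\le\sqrt d$. The cost in Theorem 3 is therefore $O(nr\sqrt d/\varepsilon^2)$. ∎

*Proof of Corollary 2.* Fact 1(c) gives $\Delta\le\varepsilon^22^{-n}+\varepsilon^42^{k-n}$, as well as a protocol using $O(n2^{n-k}/\varepsilon^4)$ copies. Since (2) implies $r2^{n/2}\le2^n$, part (a) follows from Theorem 1.

For (b), let $r_0$ be the largest rank satisfying (2). For large $n$ we have $r_0\ge2^{n/2}/\mathrm{poly}(n)$. Part (a) covers $r\le r_0$. For larger $r$, use $N_{r_0}\le N_r\le N_d$, where both ends are $\widetilde\Theta(2^{n-k})$. ∎

## 8 Pure states at very high precision

The following argument uses a quadratic estimator, in the spirit of [GPS24].

*Proof of Proposition 5.* Let $\rho=|\psi\rangle\langle\psi|$. With probability $9/10$, single-copy tomography on $O(d)$ copies gives a unit vector $v$ with $|\langle v|\psi\rangle|^2\ge1/2$ [GKKT20].

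Classical shadows on $M$ further copies give an unbiased estimate $\hat\rho$ with $\operatorname{Var}\operatorname{tr}(X\hat\rho)\le3\|X\|_F^2/M$ for Hermitian $X$ [HKP20]. Apply this to the Hermitian and anti-Hermitian parts of $|v\rangle\langle x|$, for arbitrary $x$. It follows that the vector $\hat\rho v$ has covariance at most $3I/M$.

Let $\hat\rho'$ be an independent estimate of the same kind. Then $\operatorname{Re}\langle v|\hat\rho P\hat\rho'|v\rangle$ has mean $|\langle v|\psi\rangle|^2\operatorname{tr}(P\rho)$ and variance at most $6/M+9d/M^2$.

Take $M=O(\sqrt d/\varepsilon+1/\varepsilon^2)$ and medians over $O(n)$ repetitions. With probability $9/10$, all these means are estimated to $\pm\varepsilon/8$. Dividing by the estimate for $P=I$ gives every $\operatorname{tr}(P\rho)$ to $\pm\varepsilon$. ∎

## References

[ACQ22] D. Aharonov, J. Cotler, X.-L. Qi. Quantum algorithmic measurement. *Nature Communications*, 2022.

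[ALL22] A. Anshu, Z. Landau, Y. Liu. Distributed quantum inner product estimation. STOC 2022.

[AS26] S. Arunachalam, L. Schatzki. Optimal stabilizer testing and learning with limited quantum memory. arXiv:2607.02444.

[BBEM90] B. Beauzamy, E. Bombieri, P. Enflo, H. Montgomery. Products of polynomials in many variables. *Journal of Number Theory*, 1990.

[CCHL21] Sitan Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. arXiv:2111.05881.

[CGY24] Sitan Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105.

[CGZ26] Senrui Chen, W. Gong, S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.

[Chi10] G. Chiribella. On quantum estimation, quantum cloning and finite quantum de Finetti theorems. TQC 2010.

[GIKL23] S. Grewal, V. Iyer, W. Kretschmer, D. Liang. Efficient learning of quantum states prepared with few non-Clifford gates. Preprint, 2023.

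[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. *Journal of Physics A*, 2020.

[GPS24] D. Grier, H. Pashayan, L. Schaeffer. Sample-optimal classical shadows for pure states. *Quantum*, 2024. arXiv:2211.11810.

[HH25] M. Hinsche, J. Helsen. Single-copy stabilizer testing. STOC 2025.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.

[HKP21] H.-Y. Huang, R. Kueng, J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Physical Review Letters*, 2021.

[HW23] J. Helsen, M. Walter. Thrifty shadow estimation: Reusing quantum circuits and bounding tails. *Physical Review Letters*, 2023.

[Jan97] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

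[Jay09] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM 2009.

[JRW94] R. Jozsa, D. Robb, W. Wootters. Lower bound for accessible information in quantum mechanics. *Physical Review A*, 1994.

[KGKB25] R. King, D. Gosset, R. Kothari, R. Babbush. Triply efficient shadow tomography. *PRX Quantum*, 2025.

[Li26] D. Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995.

[LLT+26] Z. Li, M. Liu, C. Tian, S. Qin, J. C. S. Lui. Optimal sample complexity of purity estimation and purest state identification with limited quantum memory. arXiv:2611.36429.

[Sve26] P. Svetlichnyy. Optimal lower bound on the sample complexity of coherent classical shadows for mixed states. arXiv:2610.18031.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

[Wit75] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 1975.

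[XYW+26] Z.-P. Xu, Q. Ye, J. Wang, G. Koßmann, A. Winter, R. Schwonnek. Optimal strategies for shadow tomography with limited resources. arXiv:2608.08429.
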